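# Countdown Scheduling and the Minimax Age upon Foreseeable Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor sends updates through a first-come-first-served (FCFS) queue with i.i.d. service times of mean $m$, and a monitor uses them to make decisions. We ask how small the age upon decisions (AuD) can be kept when the service distribution is arbitrary but the scheduler can see a decision coming. We prove that 1) for a single decision announced by a self-similar Markov forecast without downward jumps, a countdown policy that uses neither acknowledgements nor the service distribution has expected AuD at most $Cm$, where $C=\min_{y>0}(1+y)/\mathbb E\ln(1+yG)$ and $G$ is the reciprocal of the remaining time, scaled to mean one and assumed to have an integrable logarithm; 2) no smaller constant holds for all service distributions and lead times, even with acknowledgements and a known distribution, so the best constant is $e$ for a scheduled decision and about $3.64$ for a Brownian first passage, while it is infinite for an unannounced exponential epoch; 3) for periodic decisions and given bounds on the first two service moments, the minimax long-run AuD obeys an explicit formula, which is correct within absolute constant factors at every decision rate and asymptotically exact for highly variable service and sufficiently rare decisions. In this worst-case sense, a predictable decision process is preferable to a Poisson one, by a factor that can be arbitrarily large.

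## I. Introduction

Many Internet of Things (IoT) applications consult their data only at isolated moments. A controller reads its sensors once per cycle, and a vehicle replans its route on reaching a junction. The age of information (AoI) [2] measures how old the monitor's newest update is at each instant. The age upon decisions (AuD) [3] records that age only when the update is used.

In an FCFS queue, the time-average AoI is sensitive to rare long transmissions. However the updates are scheduled, it is at least half the root mean square of the service time (Proposition 1). It therefore has no upper bound in terms of the service rate. We show that the age upon a single foreseeable decision does have such a bound, and we find the best constant for a class of forecasts.

### A. Motivation

Bao *et al.* [1] asked which service process and which decision process make an update-and-decide system freshest. For Poisson arrivals, they compared three service distributions and two decision processes. Drawing also on [4], they recommended periodic arrivals, deterministic service and Poisson decisions.

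However, a stationary queue has the same expected age at every instant, so all decision epochs independent of it see the same mean. The small advantage of Poisson decisions reported in [1] comes from an approximate calculation. The decision process begins to matter when updates are timed to suit it, and what then counts is how well it can be foreseen. The vehicle in the motivating example of [1] does not know when it will reach the junction, but it does know its distance.

Moreover, the service distribution is usually imposed by the channel. We therefore pose the question in minimax form: for a given decision process, what AuD can be guaranteed against every service distribution?

### B. Main Contributions

- For one decision with a self-similar forecast (Definition 2), we give a policy with expected AuD at most $C(G)m$ for every service distribution of mean $m$, including those of infinite variance (Theorem 1). The policy needs no acknowledgements and does not know $m$.
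- We show that $C(G)$ cannot be improved for long lead times, even by a scheduler that knows the distribution and all past service times (Theorem 2). Among these forecasts, the deterministic one is the unique best, with constant $e$.
- For periodic decisions and two-moment bounds on the service time, we determine the minimax long-run AuD within absolute constants at all rates. We find its exact limit when variability grows and decisions are rare enough to keep the AuD of order $m$ (Theorem 4). In part of that regime, we also obtain the exact tradeoff with the number of updates per decision (Proposition 2).

### C. Organization

Section II sets up the model. Section III treats a single, possibly random, decision. Section IV treats periodic decisions and the missing probability. Section V concludes, and the longer proofs are in the Appendix.

### D. Related Works

AuD was introduced in [3] and evaluated for particular queues in [1], [4], [5]. For exponential service, [4] observed that a suitable offset between periodic arrivals and periodic decisions reduces it. For the time-average AoI, the role of determinism was studied in [6], and optimal sampling with acknowledgements was solved in [7].

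The same metric appears as query AoI in [8], [9]. The closest work is that of Ildiz *et al.* [9]. They solve the single-query problem by dynamic programming and extend the solution to periodic queries spaced more than four maximal delays apart. They assume acknowledgements and a known, bounded delay distribution. They also show that the optimum under periodic queries is no larger than under Poisson queries. Our upper bounds need none of these assumptions, and we show that the ratio of the two optima is unbounded.

The constant $e$ comes from online bidding, where a player pays for increasing bids until one exceeds a hidden threshold. Randomly shifted geometric strategies go back to [11], [12]. Chrobak *et al.* [10] proved that ratio $e$ is optimal, using weights spread evenly over logarithmic scales. We borrow both ideas. Bidding with predictions of the threshold is studied in [13].

Our problem differs from bidding in three ways. Every update has its own service time, and these accumulate in the queue. With a random decision epoch, the scheduler does not know the size of its own bids. With recurring decisions, an update sent for one decision can block later ones. We also use Palm inversion [14] and the moment identity behind Kingman's bound [15].

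## II. System Model

Updates pass through a non-preemptive FCFS server with an unlimited buffer. At time $0$ the queue is empty, and the monitor holds an update generated at $t_0=0$. Update $k\ge1$ is generated at $t_k$, starts service at $b_k=\max\{t_k,t'_{k-1}\}$ and departs at $t'_k=b_k+S_k$, where $b_0=t'_0=0$.

The service times $S_k\ge0$ are i.i.d. copies of $S$, independent of the decision process. We write $\bar F(x)=\Pr\{S>x\}$.

**Definition 1** (AuD [3]). The age upon a decision made at $\tau$ is
$$\Delta(\tau)=\tau-\sup\{t_k:t'_k\le\tau\}.$$

Update $n$ is *late* for that decision if $t'_n>\tau$. Unrolling the departure recursion gives
$$n\text{ is late}\iff S_j+\dots+S_n>\tau-t_j\ \text{ for some }1\le j\le n.\tag{1}$$

The scheduler learns about an approaching decision through a forecast.

**Definition 2** (Self-similar forecast). A self-similar forecast is a nonnegative strong Markov process $H$, right-continuous with left limits and defined for every initial value $H_0>0$, with the following properties.

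1. It has no downward jumps and is absorbed at the finite decision epoch $\tau=\inf\{t:H_t=0\}$. Also, $H_{t-}>0$ for $0<t<\tau$.
2. If $H$ starts from $1$, then $(zH_{t/z})_{t\ge0}$ has the law of the process started from $z$.
3. The variable $G=H_0/\tau$ satisfies $\mathbb EG=1$ and $\mathbb E|\ln G|<\infty$.

At any stopping time $t\le\tau$, the remaining time is thus distributed as $H_t/G$, with $G$ independent of the past. Any finite $\mathbb EG$ can be made equal to one by rescaling $H$.

A *scheduled* decision has $H_t=H_0-t$ and $G=1$. If the decision occurs when a standard Brownian motion $B$ reaches zero, we take $H=B^2$. By the reflection principle, $G$ is then the square of a standard normal variable.

A policy is *open-loop* if its generation times depend causally on the forecast and on an independent random seed only. A policy is *informed* if each $t_k$ is a stopping time for the forecast, given the seed and $S_1,\dots,S_{k-1}$. Informed policies may be tailored to the law of $S$, and they include all policies based on acknowledgements. Our upper bounds use open-loop policies, and the matching lower bounds cover informed ones.

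## III. Expected AuD With Random Decisions

In this section there is one decision, and $m=\mathbb ES<\infty$.

### A. The Countdown Policy

For $y>0$, put
$$J(y)=\mathbb E\ln(1+yG),\qquad C(G)=\min_{y>0}\frac{1+y}{J(y)}.\tag{2}$$
The minimum exists because the ratio is continuous and diverges at both ends.

**Definition 3** (Countdown). Draw a phase $\varphi\ge0$ independently of the forecast, and act as if an update had been sent at time $-\varphi$. Send an update whenever the time since the previous one reaches $yH_t$.

**Theorem 1.** *For every self-similar forecast, every $H_0>0$ and every $y>0$, there is a distribution of $\varphi$, not depending on the service distribution, for which the countdown satisfies*
$$\mathbb E\Delta(\tau)\le\frac{1+y}{J(y)}\,m.\tag{3}$$
*The best $y$ gives $\mathbb E\Delta(\tau)\le C(G)m$. For any $\delta>0$, the policy can be thinned to finitely many updates at an additional cost of at most $\delta$.*

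*Proof:* The phase is chosen to make the remaining times at the updates scale invariant. Averaging over the scale then turns (1) into a bound that is linear in the service times. See Appendix A. ∎

### B. Optimality of the Constant

All our lower bounds for informed policies under foreseeable decisions start from the following lemma.

**Lemma 1.** *Suppose $\Pr\{S>0\}>0$. For an informed policy, let $x_k=\tau-b_k$ and $N=\max\{k:b_k\le\tau\}$. Then*
$$\mathbb E\Delta(\tau)\ge\mathbb E\sum_{k=1}^Nx_{k-1}\bar F(x_k),\qquad \mathbb E\sum_{k=1}^N\bar F(x_k)\le1,\tag{4}$$
*and $\mathbb E\Delta(\tau)\ge\mathbb E\min\{S,\tau\}$.*

*Proof:* The index $N$ is finite because $\sum_kS_k=\infty$. Among $k\le N$, only $k=N$ can have $S_k>x_k$, and in that case $\Delta(\tau)\ge x_{N-1}$. Since $S_k$ is independent of $(\tau,b_1,\dots,b_k)$, this gives (4).

We also have $\Delta(\tau)\ge x_N$ in every case. Hence
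$$\mathbb E\Delta(\tau)\ge\mathbb E\Big[x_N+\sum_{k=1}^N(x_{k-1}-x_k)\bar F(x_k)\Big]\ge\mathbb E\int_0^\tau\bar F(x)\,dx.\qquad∎$$

The last bound tends to $m$ as $H_0\to\infty$. In that limit, the countdown is within the factor $C(G)$ of the best informed policy for each service distribution. The next theorem shows that in the worst case it loses nothing.

**Theorem 2.** *Let $\bar F(x)=\min\{1,x^{-1-\eta}\}$, with mean $m_\eta=1+1/\eta$. Let $\Delta^*(\eta,H_0)$ be the infimum of $\mathbb E\Delta(\tau)$ over informed policies. For every self-similar forecast,*
$$\lim_{\eta\downarrow0}\ \liminf_{H_0\to\infty}\frac{\Delta^*(\eta,H_0)}{m_\eta}=C(G).\tag{5}$$
*If instead $\tau$ is exponential with mean $H_0$ and the scheduler sees only whether it has occurred, the limit is infinite.*

*Proof:* See Appendix B. ∎

### C. The Constant under Different Decision Processes

**Corollary 1.** *The constant $C(G)$ is nondecreasing in the convex order of $G$. It satisfies $C(G)\ge e$, with equality only when $\tau$ is deterministic. For a scheduled decision, the times*
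$$t_k=\tau\big(1-e^{-(k-1+U)}\big),\qquad k\ge1,\tag{6}$$
*with $U$ uniform on $(0,1)$, give $\mathbb E\Delta(\tau)\le em$.*

*Proof:* The map $g\mapsto\ln(1+yg)$ is strictly concave, and $(1+y)/\ln(1+y)$ has minimum $e$ at $y=e-1$. The phase constructed in Appendix A gives (6). ∎

The diffusions $dH=(v-1)\,dt+\sqrt{2vH}\,dB$, for $v>0$, are self-similar forecasts. They are scaled squared Bessel processes, for which $G$ is gamma distributed with mean $1$ and variance $v$ [16]. Table I lists values of (2), with the middle rows evaluated numerically.

**Table I. Worst-case expected AuD in units of the mean service time**

| Decision epoch | Best $y$ | Constant |
|---|---|---|
| Scheduled | $e-1$ | $e\approx2.72$ |
| Diffusive forecast, $v=1$ | $\approx1.6$ | $\approx3.22$ |
| Brownian first passage, $v=2$ | $\approx1.5$ | $\approx3.64$ |
| Unannounced exponential | – | $\infty$ |

**Corollary 2.**

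1. *The bound (3) holds for any tandem of FCFS servers with unlimited buffers, where $S_k$ is the total service time of update $k$ over all hops.*
2. *Let a vehicle approach a decision point from distance $d_0$, at a speed that varies arbitrarily in $[v_1,v_2]$ with $v_1>0$. Updating at the distances $d_0e^{-(k-1+U)}$ gives $\mathbb E\Delta(\tau)\le e(v_2/v_1)m$.*

*Proof:* The proof of (3) uses only the forward implication of (1). This holds in a tandem, because whenever any of the updates $1,\dots,n$ is present, one of them is in service.

For the second claim, compare with a vehicle of constant speed $v_2$. By (1), an update that is on time for that vehicle is on time for the actual one, and its age is larger by a factor of at most $v_2/v_1$. ∎

## IV. Average AuD With Deterministic Decisions

Decisions now occur at the known epochs $jh$, $j\ge1$, so the decision rate is $\nu=1/h$. The average AuD is
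$$\bar\Delta=\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\mathbb E\Delta(jh).$$
One long service can now spoil many decisions, so the second moment enters. For $s\ge m^2>0$, let $\mathcal S(m,s)$ be the set of service laws with $\mathbb ES\le m$ and $\mathbb ES^2\le s$. Put
$$q=\frac sh,\qquad L=\ln\frac hm,\qquad\gamma=\frac{qL}{m}.$$

### A. Average AuD of the Periodic Countdown

Fix $r>1$, $\varepsilon\in(0,1]$ and an integer $K\ge1$. Put $a=\varepsilon hr^{-K}$, and draw one $U$ uniformly from $(0,1)$. Before each decision $jh$, send updates at the times $jh-ar^{k-1+U}$, $k=1,\dots,K$.

**Theorem 3.** *Suppose $2Km<h$, and put $\kappa=(1-2Km/h)^{-2}$. For every law in $\mathcal S(m,s)$,*
$$\bar\Delta\le\frac{(m+a)r}{\ln r}+\kappa\big((1+2\varepsilon)K+2\big)q+\min\Big\{\frac{mr}{\varepsilon\ln r},\frac{qr^2}{\varepsilon^2}\Big\}.\tag{7}$$

*Proof:* See Appendix C. ∎

For $r=e$, $\varepsilon=1$ and $4Km\le h$, this gives
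$$\bar\Delta\le em+he^{1-K}+(12K+16)\,s/h.$$
Take $K=\lceil2\ln h\rceil$ in any fixed unit of time. The schedule then depends on $h$ alone, and $\limsup_{h\to\infty}\bar\Delta\le e\,\mathbb ES$ for every service law of finite variance.

### B. Minimax Average AuD

Define
$$V=\sup_{\mathcal S(m,s)}\ \inf_{\text{informed}}\bar\Delta,\qquad V^{\mathrm o}=\inf_{\text{open-loop}}\ \sup_{\mathcal S(m,s)}\bar\Delta.$$
In $V$ the scheduler knows the law and receives acknowledgements. In $V^{\mathrm o}$ it knows only $(m,s,h)$. Clearly $V\le V^{\mathrm o}$.

For $\gamma\ge0$, let
$$R(\gamma)=\min_{r>1}\frac{r+\gamma}{\ln r}.\tag{8}$$
Differentiation shows that the minimizer equals the minimum, and that it is the root $R\ge e$ of $R(\ln R-1)=\gamma$. Thus $R$ is continuous and increasing, with $R(0)=e$.

**Theorem 4.**

1. *If $h\ge16\sqrt s$, then $mR(\gamma)/192\le V\le V^{\mathrm o}\le32\,mR(\gamma)$.*
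2. *If $h<16\sqrt s$, then $\sqrt s/512\le V\le V^{\mathrm o}\le6\sqrt s$.*
3. *Along any sequence with $h\ge16\sqrt s$, $s/m^2\to\infty$ and $\gamma\to\gamma_0<\infty$, both $V/m$ and $V^{\mathrm o}/m$ converge to $R(\gamma_0)$.*

*Proof:* See Appendix D. ∎

For highly variable service and $h\ge16\sqrt s$, the minimax AuD therefore stays of order $m$ exactly when $\gamma$ stays bounded. The constant $e$ is recovered exactly when $\gamma\to0$. Neither Poisson decisions nor periodic arrivals can keep the AuD of order $m$.

**Proposition 1.**

1. *Let decisions form a Poisson process of rate $\nu$, independent of the queue. For every service law and every informed policy,*
$$\liminf_{T\to\infty}\frac1{\nu T}\,\mathbb E\sum_{\tau_j\le T}\Delta(\tau_j)\ge\frac12\sqrt{\mathbb ES^2}.$$
2. *If $s\ge8m^2$, some law in $\mathcal S(m,s)$ gives $\bar\Delta\ge(ms)^{1/3}/32$ for every $h$ and for periodic arrivals of every period and phase.*

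*Proof:* See Appendix E. The first part can also be derived from [7], [9] under their assumptions, and is included for comparison. ∎

### C. Missing Probability of Updates

The second criterion in [1] is the fraction $p_{\rm mis}$ of updates that no decision uses. Let
$$\bar N=\limsup_{n\to\infty}\frac1n\,\mathbb E\,\#\{k\ge1:t_k\le nh\}$$
be the number of updates per decision. Each decision uses one update, so a policy that steadily delivers $\bar N$ updates per decision has $p_{\rm mis}\ge1-1/\bar N$.

**Proposition 2.** *Take a sequence as in part 3 of Theorem 4, with $\gamma\to0$ and $\ln(s/m^2)/L\to1$. Fix $\beta\in(0,1]$, and allow only policies with $\bar N\le\beta L$. Then both $V/m$ and $V^{\mathrm o}/m$ converge to $\beta e^{1/\beta}$.*

*Proof:* See Appendix F. ∎

Since $\beta e^{1/\beta}>e$ for $\beta<1$, reaching the constant $e$ in this regime takes about $\ln(h/m)$ updates per decision. Almost all of them go unused. Each is there in case the next one is late.

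## V. Conclusion

We compared decision processes by the freshness they allow when the service distribution is arbitrary. For one decision with a self-similar forecast, the minimax constant is $C(G)$, and it is attained with no knowledge of the channel. Deterministic decisions are best in this class, Brownian ones cost about a third more, and unannounced exponential ones admit no finite constant. For periodic decisions with $h\ge16\sqrt s$, the single parameter $\gamma$ governs how much of this benefit remains.

These results identify worst-case values, and they do not give the optimal schedule for a specified service law. Long-run averages under random forecasts remain open, as do sharp constants for forecasts that are not self-similar and for the regimes outside part 3 of Theorem 4.

## Appendix

### A. Proof of Theorem 1

Write $J=J(y)$.

*Step 1: blocks.* Start $H$ from $1$ just after an update, and let $T=\inf\{t>0:t\ge yH_t\}$. Since $H_{\tau-}=0$, we have $0<T<\tau$. Since $H$ has no downward jumps, $T=yH_T$. Call the path on $[0,T]$ a *block*.

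By the strong Markov and scaling properties, the countdown cuts the forecast into rescaled i.i.d. blocks. The update times increase to $\tau$, because a smaller limit $t$ would force $H_{t-}=0$.

Take i.i.d. blocks indexed by $n\in\mathbb Z$ and, independently, i.i.d. service times $(S_n)_{n\in\mathbb Z}$. Let $P$ be their joint law. Given $u\in\mathbb R$, rescale and join the blocks so that block $n$ runs from update $n-1$ at level $z_{n-1}$ to update $n$ at level $z_n$, with $z_0=e^u$. The time remaining at update $n$ is $x_n=y\sum_{j>n}z_j$. Put
$$G_n=z_n/x_n,\qquad\rho_n=x_{n-1}/x_n=1+yG_n.$$
These sequences are stationary and do not depend on $u$, and each $G_n$ has the law of $G$.

The i.i.d. variables
$$\ln(z_{n-1}/z_n)=\ln\rho_n+\ln G_{n-1}-\ln G_n$$
are integrable with mean $J$. Hence $(\ln z_n)/n\to-J$ as $n\to\pm\infty$, and $x_n$ decreases from $\infty$ to $0$.

We also need the block minima to tend to infinity as $n\to-\infty$. Let $\zeta$ be the infimum of a block started from $1$. For $w<1$, the strong Markov property at the first passage to $w$ gives
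$$\Pr\{\zeta<w\}\Pr\{G\ge1\}\le\Pr\{\tau-T\le w\}.$$
Here $\Pr\{G\ge1\}>0$, and $\ln(\tau-T)=-\ln G_0-\ln\rho_1$ is integrable. Thus $\mathbb E|\ln\zeta|<\infty$. By the Borel–Cantelli lemma, the logarithm of the infimum of block $n$ is $\ln z_{n-1}+o(|n|)$, as required.

*Step 2: the phase.* Let $Q=P\otimes du/J$. Let $\theta$ shift all indices by one and replace $u$ by $\ln z_1$. This invertible map preserves $Q$.

Let $\Gamma$ be the event that block $1$ is the first block to take a value at most $H_0$. By Step 1, almost every orbit of $\theta$ visits $\Gamma$ exactly once. Therefore, for measurable $f\ge0$,
$$\int_\Gamma\sum_{n\in\mathbb Z}f\circ\theta^n\,dQ=\int f\,dQ.\tag{9}$$
For $f=\mathbf 1\{x_0\le1<x_{-1}\}$, the sum equals $1$ and the right side equals $\mathbb E\ln\rho_0/J=1$. So $Q$ restricted to $\Gamma$ is a probability measure.

On $\Gamma$, let $\sigma$ be the first time the path is at most $H_0$. Its value there is exactly $H_0$. Let $\varphi$ be the time from update $0$ to $\sigma$.

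Given $u$ and the blocks $n\le0$, the time $\sigma$ is a stopping time, and both $\Gamma$ and $\varphi$ are determined by the path up to $\sigma$. The path after $\sigma$ is therefore a forecast started from $H_0$, independent of $\varphi$. With the time origin at $\sigma$, updates $1,2,\dots$ are exactly those of the countdown with phase $\varphi$. We use this distribution of $\varphi$.

For a scheduled decision, $\Gamma=\{H_0<z_0\le(1+y)H_0\}$ and $\ln z_0$ is uniform on the corresponding interval. This gives (6) when $y=e-1$.

*Step 3: the bound.* Every successor of a late update is late, and the monitor's initial update is fresher than the fictitious update $0$. Hence
$$\Delta(\tau)\le\sum_{n\ge1}(x_{n-1}-x_n)\mathbf 1\{n\text{ is late}\}.$$
If $n$ is late, (1) gives $S_j+\dots+S_n>x_j$ for some $j\le n$. Since $x_i\le x_j$ for $i\ge j$, it follows that $\sum_{i\le n}S_i/x_i>1$. By (9), $\mathbb E\Delta(\tau)\le\int f\,dQ$ for
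$$f=(x_{-1}-x_0)\,\mathbf 1\Big\{\sum_{i\le0}S_i/x_i>1\Big\}.$$

Write $x_i=e^u\xi_i$, where $\xi_i$ does not depend on $u$. Integrating over the scale gives
$$\int_{\mathbb R}f\,du=(\xi_{-1}-\xi_0)\sum_{i\le0}\frac{S_i}{\xi_i}.$$
This is linear in the service times. By their independence from the blocks, and by stationarity of the ratios,
$$J\int f\,dQ=m\sum_{n\ge0}\mathbb E\frac{\xi_{-1}-\xi_0}{\xi_{-n}}=m\sum_{n\ge0}\mathbb E\frac{\xi_{n-1}-\xi_n}{\xi_0}=m\,\mathbb E\rho_0=m(1+y).$$
This proves (3).

*Step 4: thinning.* Keep the same timetable, but skip every update that falls less than $\delta$ after the last one actually sent. The skipping pattern is independent of the service times, so we may couple the two systems by giving each retained update the same service time in both. Removing work delays no departure. Each skipped update has a retained predecessor less than $\delta$ older, so the age increases by at most $\delta$. ∎

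### B. Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, we use only that the time remaining at a stopping time $t\le\tau$ is distributed as $H_t/G$. This also holds in the exponential case, with $H_t=H_0\mathbf 1\{t<\tau\}$ and $1/G$ standard exponential.

*Step 1: a perturbed constant.* Fix $0<c<C(G)$, or any $c>0$ in the exponential case. We claim that for some $M$ and all small $\eta\in(0,1/4]$,
$$\mathbb E[G^\eta(1+yG);\,G\le M]\ge c\,\mathbb E[G^\eta\ln(1+yG)]\quad\text{for all }y\ge0.\tag{10}$$
The left side is $a_0+a_1y$, where $a_i=\mathbb E[G^{\eta+i};\,G\le M]$.

For a self-similar forecast, the inequality $\ln(1+yG)\le\sqrt{yG}\le(1+y)\sqrt G$ bounds the expectation on the right by
$$(1+y)\Big(\frac1{C(G)}+\mathbb E\big[(G^\eta-1)^+\sqrt G\big]\Big).$$
The last expectation vanishes as $\eta\downarrow0$, by dominated convergence. Both $a_i$ tend to $1$ as $\eta\downarrow0$ and then $M\to\infty$. This proves (10).

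In the exponential case, use $a_0+a_1y\ge2\sqrt{a_0a_1y}$ and bound the expectation on the right by $\sqrt y\,(1+\mathbb EG^{3/4})<\infty$. Since $\mathbb EG=\infty$, the product $a_0a_1$ can be made arbitrarily large, and (10) follows again.

*Step 2: one update.* Let $\Phi(x)=\int_0^x\bar F$. This function is concave, and $\Phi(x)\le1+\ln^+x$. We claim that there is a constant $A$, independent of $\eta$, such that for all $H,X\ge0$ and $x=H/G$,
$$\mathbb E\big[(x+X+A)\bar F(x)\big]\ge c\,\mathbb E\big[\Phi(x+X)-\Phi(x)\big].\tag{11}$$

If $H\ge M$, put $y=X/H$. On $\{G\le M\}$ we have $x\ge1$, so $(x+X)\bar F(x)=H^{-\eta}G^\eta(1+yG)$. For every value of $G$,
$$\Phi(x+X)-\Phi(x)\le\int_x^{x+X}w^{-1-\eta}\,dw\le H^{-\eta}G^\eta\ln(1+yG).$$
Thus (11) follows from (10).

If $H<M$, then $\mathbb E\bar F(x)\ge p:=\mathbb E\min\{1,(G/M)^2\}>0$. The left side of (11) is at least $p(X+A)$, and the right side is at most $c(1+\ln^+X)$. A large enough $A$ works for all $X$.

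*Step 3: summation.* Apply (11) conditionally at each service start $b_k\le\tau$, with $H=H_{b_k}$ and $X=b_k-b_{k-1}$. Sum over $k$ and use (4). Since $x_N\le\Delta(\tau)$ and $\Phi$ is concave,
$$\mathbb E\Delta(\tau)+A\ge c\,\mathbb E[\Phi(\tau)-\Phi(x_N)]\ge c\,\mathbb E\Phi(\tau)-c\,\Phi(\mathbb E\Delta(\tau)).$$
So every informed policy has either $\mathbb E\Delta(\tau)\ge cm_\eta$ or
$$\mathbb E\Delta(\tau)\ge c\,\mathbb E\Phi(\tau)-c\big(1+\ln^+(cm_\eta)\big)-A.$$
As $H_0\to\infty$, $\mathbb E\Phi(\tau)\to m_\eta$. As $\eta\downarrow0$, the subtracted terms are $o(m_\eta)$. The lower limit in (5) is therefore at least $c$, which proves both claims. ∎

### C. Proof of Theorem 3

**Lemma 2.** *Let $\Sigma_i=S_1+\dots+S_i$ and $W_n=\sup_{i\ge0}(\Sigma_{ni}-ih)$, where $nm<h$. Then*
$$\sum_{j\ge0}\Pr\{W_n>jh\}\le\frac{ns}{(h-nm)^2}.$$

*Proof:* The variable $W=W_n$ is the stationary waiting time of a queue with interarrival time $h$ and service time $Y$ distributed as $\Sigma_n$. Put $\delta=h-\mathbb EY$ and $I=(h-Y-W)^+$, with $Y$ independent of $W$. For $\operatorname{Var}Y<\infty$, the standard identities [15, Ch. X] are
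$$\mathbb EI=\delta,\qquad2\delta\,\mathbb EW=\operatorname{Var}Y-\operatorname{Var}I.$$

Let $p=\Pr\{W>0\}$. The variable $I$ vanishes when the next waiting time is positive, so $\Pr\{I>0\}\le1-p$. Cauchy–Schwarz gives $\delta^2\le(1-p)\mathbb EI^2$, whence $\operatorname{Var}I\ge p\delta^2$. The sum in the lemma is at most
$$p+\mathbb EW/h\le p+2\,\mathbb EW/\delta\le\operatorname{Var}Y/\delta^2.\qquad∎$$

Extend the schedule into the infinite past and drop the monitor's initial update. This can only increase the age. Place the decision at time $0$, and put $x_k=ar^{k-1+U}$. *Frame* $j\ge0$ consists of the updates sent at $-jh-x_k$, $1\le k\le K$. Note that $\varepsilon h/r<x_K<\varepsilon h$. We bound the two parts of
$$\Delta=\min\{\Delta,x_K\}+(\Delta-x_K)^+.$$

*First part.* Number the updates backward in time, so that update $k\le K$ is sent at $-x_k$. Then
$$\min\{\Delta,x_K\}=x_1+(r-1)\sum_{k<K}x_k\mathbf 1\{k\text{ is late}\}.$$

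Suppose that (1) holds for update $k$ with a starting update in frame $0$. Then $x_k<M_k:=\sum_{i\ge0}r^{-i}S_{k+i}$. The $M_k$ have a common law with mean at most $mr/(r-1)$, and they are independent of $U$. The points $x_k$ have intensity at most $dx/(x\ln r)$. Therefore
$$(r-1)\,\mathbb E\sum_{k<K}x_k\mathbf 1\{x_k<M_k\}\le\frac{(r-1)\mathbb EM_1}{\ln r}\le\frac{mr}{\ln r}.$$
Also $\mathbb Ex_1\le ar/\ln r$.

If the starting update lies in a frame $n\ge1$, then $\Sigma_{2Kn}\ge\Sigma_{K(n+1)}>nh$, so $W_{2K}>0$. By Lemma 2, this event contributes at most $\varepsilon h\Pr\{W_{2K}>0\}\le2\varepsilon\kappa Kq$.

*Second part.* If the earliest update of frame $j$ is on time, then $\Delta\le jh+x_K$. Hence
$$(\Delta-x_K)^+\le h\sum_{j\ge0}\mathbf 1\{\text{the earliest update of frame }j\text{ is late}\}.$$
Count service times backward from that update. By (1), it can be late only if its own service exceeds $jh+x_K$, or if $\Sigma_{nK+1}>(j+n)h$ for some $n\ge1$. The second event has probability at most $\Pr\{W_{K+1}>jh\}$.

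Lemma 2 and the inequality $\sum_{j\ge1}\mathbf 1\{S>jh\}\le S^2/h^2$ now give
$$\mathbb E(\Delta-x_K)^+\le h\Pr\{S>x_K\}+q+\kappa(K+1)q.$$
The density of $x_K$ is at most $r/(\varepsilon h\ln r)$, so the first term is at most $mr/(\varepsilon\ln r)$. By Markov's inequality for $S^2$, it is also at most $qr^2/\varepsilon^2$. Adding the two parts proves (7). ∎

### D. Proof of Theorem 4

Write $R=R(\gamma)$ when $h\ge16\sqrt s$.

*Step 1: upper bounds.* For part 1, use (7) with $\varepsilon=1$, $r=R$ and $K=\lceil L/\ln R\rceil$. Then $a\le m$. Since $h/m\ge16$, we have $4K\le4(L+1)\le h/m$, so $\kappa\le4$. Thus
$$\bar\Delta\le\frac{3mR+12m\gamma}{\ln R}+20q\le12mR+20q.$$
Moreover, $q\le mR$. Otherwise $R<q/m\le h/m$, which would give $\gamma\le R\ln R<qL/m=\gamma$. Hence $\bar\Delta\le32mR$.

For part 2, send updates with period $g=2\sqrt s$. The identities in the proof of Lemma 2 bound the mean stationary wait by $\mathbb EW\le s/(2(g-m))\le\sqrt s/2$. At any time, the expected age is at most
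$$g+g\sum_{j\ge0}\Pr\{W+S>jg\}\le2g+m+\mathbb EW\le6\sqrt s.$$

For part 3, note that $L\to\infty$ and $q/m=\gamma/L\to0$. Fix $\varepsilon$, and take $r=R(\gamma_0)$ and $K=\lceil L/\ln r\rceil$. Then $a\le\varepsilon m$ and $\kappa\to1$, so
$$\limsup\frac{V^{\mathrm o}}m\le\frac{(1+\varepsilon)r+(1+2\varepsilon)\gamma_0}{\ln r}.$$
Now let $\varepsilon\downarrow0$.

*Step 2: a family of hard laws.* For $0<d<D\le h$ and $c/d+p\le1$, consider
$$\bar F(x)=\frac{c}{\max\{x,d\}}\mathbf 1\{x<D\}+p\,\mathbf 1\{x<\ell\},\qquad x\ge0.\tag{12}$$
With $\Lambda=\ln(D/d)$, its moments satisfy
$$\mathbb ES=c(1+\Lambda)+p\ell,\qquad\mathbb ES^2\le2cD+p\ell^2.$$

Sum the first inequality of (4) over the decisions. Take an update that starts service in $(ih-D,ih]$. Through the second term of (12), it contributes at least $pjh$ at decision $i+j$ whenever $jh+D\le\ell$. These contributions total
$$q':=ph\sum_{j\ge1}j\,\mathbf 1\{jh+D\le\ell\},\qquad\text{and}\quad q'\ge\frac{p\ell^2}{8h}\ \text{ if }\ell\ge4h.\tag{13}$$

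We claim that for $c>0$, every informed policy and every $\psi\ge0$,
$$\bar\Delta+\psi\bar N\ge\Big(1-\frac{\bar\Delta}d\Big)\,c\Lambda\,R\Big(\frac{q'+\psi}c\Big),\tag{14}$$
where $\psi\bar N=0$ if $\psi=0$.

To see this, suppose $\Delta(ih)\le d$, and put $x_k=ih-b_k$. List the updates that start service in $(ih-D,ih]$, up to the first with $x_k\le d$. Such an update exists. Their ratios $\rho_k=x_{k-1}/\max\{x_k,d\}$ are at least $1$, and their product is at least $D/d$.

Each listed update contributes $c\rho_k$ at decision $i$ through the first term of (12). It also contributes $q'$ through the second term, and we charge it the price $\psi$. By (8),
$$\sum_k(c\rho_k+q'+\psi)\ge cR\Big(\frac{q'+\psi}c\Big)\sum_k\ln\rho_k\ge c\Lambda\,R\Big(\frac{q'+\psi}c\Big).$$
The windows for different $i$ are disjoint, and $\Pr\{\Delta(ih)\le d\}\ge1-\mathbb E\Delta(ih)/d$. Summing over $i\le n-\ell/h$, dividing by $n$ and letting $n\to\infty$ proves (14).

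Taking $\psi=0$ gives
$$\bar\Delta\ge\Big(\frac1{c\Lambda R(q'/c)}+\frac1d\Big)^{-1}.\tag{15}$$

*Step 3: two coarse bounds.* Deterministic service gives $V\ge m$. We also claim that
$$V\ge\min\{q/32,\ \sqrt s/8\}.\tag{16}$$
If $s/m<4h$, this follows from $V\ge m>q/4$.

Otherwise, take $c=0$, $D=h$, $\ell=s/m$ and $p=m^2/s$. By (13), every update that starts service contributes at least $q/8$. We may assume $\bar\Delta<\infty$, and Lemma 1 gives $\bar\Delta\ge m>0$.

By Markov's inequality, the expected fraction of decisions with age at most $2\bar\Delta$ is asymptotically at least one half. One update serves at most $1+2\bar\Delta/h$ of those decisions. Hence
$$\bar\Delta\ge\frac{q/8}{2(1+2\bar\Delta/h)}=\frac{s}{16(h+2\bar\Delta)}.$$
Considering $2\bar\Delta\le h$ and $2\bar\Delta>h$ separately proves (16). The lower bound of part 2 follows, since there $q>\sqrt s/16$.

*Step 4: lower bound in part 1.* Here (16) reads $V\ge q/32$. If $R\le e^3$, then $V\ge m$ suffices. If $R>e^3$ and $\ln R\ge L/4$, then $q/m=R(\ln R-1)/L\ge R/6$, so $V\ge mR/192$.

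In the remaining case, $3<\ln R<L/4$. Then $L>12$ and $\gamma>1$, so $h/L<s/m$. In (12), take
$$D=\frac hL,\quad d=me^{L/4},\quad c=\frac m{2L},\quad\ell=\max\Big\{4h,\frac sm\Big\},\quad p=\frac s{2\ell^2}.$$
Then $\Lambda=3L/4-\ln L$ lies in $[L/2,L-1]$, and $c/d+p<1$. Also $\mathbb ES\le m/2+m/2$ and $\mathbb ES^2\le s/L+s/2$, so the law belongs to $\mathcal S(m,s)$.

By (13), $q'/c\ge\gamma/8$. By (8), $R(\gamma/8)\ge R/8$. Since $c\Lambda\ge m/4$ and $d>mR$, (15) gives $\bar\Delta\ge mR/33$.

*Step 5: lower bound in part 3.* Fix $\varepsilon\in(0,1/2)$, and take
$$D=\frac sm,\quad d=m\Big(\frac s{m^2}\Big)^{\varepsilon},\quad c=\frac{(1-\varepsilon)m}{1+\Lambda},\quad\ell=(1+\varepsilon)h,\quad p=\frac{(1-\varepsilon)s}{\ell^2}.\tag{17}$$
Then $\Lambda=(1-\varepsilon)\ln(s/m^2)\to\infty$, $d/m\to\infty$ and $D/h=q/m\to0$. Also $p\ell=o(m)$, $cD=o(s)$ and $c/d+p\to0$. So the law eventually belongs to $\mathcal S(m,s)$.

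Eventually $h+D\le\ell$, so $q'\ge ph$ and
$$\frac{q'}c\ge\frac{\gamma\Lambda}{(1+\varepsilon)^2L}.$$
If $\gamma_0>0$, the identity $s/m^2=\gamma e^L/L$ shows that $\Lambda/L\to1-\varepsilon$. By (15),
$$\liminf\frac Vm\ge(1-\varepsilon)\,R\Big(\frac{(1-\varepsilon)\gamma_0}{(1+\varepsilon)^2}\Big).$$
This also holds for $\gamma_0=0$, because $R$ is increasing. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### E. Proof of Proposition 1

*Part 1.* By independence, the quantity under the limit is $T^{-1}\mathbb E\int_0^T\Delta(t)\,dt$. We may assume $\Pr\{S>0\}>0$. The number $n$ of service starts in $[0,T]$ then has finite mean. These starts cut $[0,T]$ into $n+1$ intervals. Let $Z$ be the expected sum of their squared lengths, so that $\mathbb E\int_0^T\Delta(t)\,dt\ge Z/2$.

Convexity gives $Z\ge T^2/(\mathbb En+1)$. Put $s_M=\mathbb E\min\{S,M\}^2$. Every start but the last is followed by an interval at least as long as its service time, so Wald's identity gives $Z\ge s_M\mathbb En-M^2$. Together these yield
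$$Z(Z+M^2+s_M)\ge s_MT^2.$$
Let $T\to\infty$ and then $M\to\infty$.

*Part 2.* Put $d=(ms)^{1/3}$ and $\ell=s/m$. Let $S$ equal $d$ with probability $m/(2d)$, equal $\ell$ with probability $m/(2\ell)$, and vanish otherwise. This law belongs to $\mathcal S(m,s)$. Let the arrival period be $g$, and consider any sufficiently late decision.

Suppose $g\ge d^2/m$. Either the newest generated update is at least $d$ old, or it is late with probability at least $m/(2d)$. Hence $\mathbb E\Delta\ge\min\{d,gm/(2d)\}\ge d/2$.

Suppose $g<d^2/m$. Then $g<\ell/2$, because $s\ge8m^2$. At least $\ell/(4g)$ updates have an age in $[\ell/2,\ell)$ at the decision. If one of them has service time $\ell$, then $\Delta\ge\ell/2$. Thus
$$\mathbb E\Delta\ge\frac\ell2\big(1-e^{-m/(8g)}\big)\ge\frac\ell2\cdot\frac{m^2}{16d^2}=\frac d{32}.\qquad∎$$

### F. Proof of Proposition 2

For the upper bound, fix $r>e^{1/\beta}$ and take $K=\lceil L/\ln r\rceil$, which is eventually at most $\beta L$. Since $\gamma\to0$, (7) gives $\limsup V^{\mathrm o}/m\le(1+\varepsilon)r/\ln r$. Let $\varepsilon\downarrow0$ and $r\downarrow e^{1/\beta}$.

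For the lower bound, use the law (17). Put $r=e^{1/\beta}$ and $\psi=cr(1/\beta-1)$, so that $R(\psi/c)=r$. With $\bar N\le\beta L$, inequality (14) shows that either $\bar\Delta\ge d$ or
$$\bar\Delta\Big(1+\frac{c\Lambda r}d\Big)\ge c\Lambda r-cLr(1-\beta).$$
Here $c\Lambda/m\to1-\varepsilon$, $cL/m\to1$ and $d/m\to\infty$. Hence $\liminf V/m\ge r(\beta-\varepsilon)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## References

[1] Z. Bao, Y. Dong, Z. Chen, P. Fan, and K. B. Letaief, "Age-optimal service and decision scheduling in Internet of Things," arXiv:2002.11283, 2020.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] Y. Dong, Z. Chen, S. Liu, and P. Fan, "Age of information upon decisions," arXiv:1808.02679, 2018.

[4] Y. Dong, Z. Chen, S. Liu, P. Fan, and K. B. Letaief, "Age-upon-decisions minimizing scheduling in Internet of Things: To be random or to be deterministic?" arXiv:1910.11869, 2019.

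[5] S. Chen, T. Zhang, Z. Chen, Y. Dong, M. Wang, Y. Jia, and T. Q. S. Quek, "Minimizing age-upon-decisions in bufferless system: Service scheduling and decision interval," arXiv:2203.12216, 2022.

[6] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371, 2018.

[7] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," arXiv:1601.02284, 2016.

[8] J. Holm *et al.*, "Freshness on demand: Optimizing age of information for the query process," arXiv:2011.00917, 2020.

[9] M. E. Ildiz, O. T. Yavascan, E. Uysal, and O. T. Kartal, "Pull or wait: How to optimize query age of information," arXiv:2111.02309, 2021.

[10] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," arXiv:cs/0504103, 2005.

[11] M.-Y. Kao, J. H. Reif, and S. R. Tate, "Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem," *Information and Computation*, vol. 131, no. 1, 1996.

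[12] R. Motwani, S. Phillips, and E. Torng, "Nonclairvoyant scheduling," *Theoretical Computer Science*, vol. 130, no. 1, 1994.

[13] S. Angelopoulos and B. Simon, "Learning-augmented online bidding in stochastic settings," arXiv:2510.25582, 2025.

[14] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[15] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[16] A. Göing-Jaeschke and M. Yor, "A survey and some generalizations of Bessel processes," *Bernoulli*, vol. 9, no. 2, 2003.
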